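# Large spacings and counting statistics in the transitions from Poisson to the Gaussian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a diagonal matrix with independent, identically distributed entries, perturbed by a matrix from the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$). In the symplectic case the diagonal matrix is self-dual. The dimension is sent to infinity near a regular point of the level density, at a fixed coupling $\lambda$ in units of the mean spacing. For every $\lambda>0$ we prove that the limiting nearest-neighbor spacing distribution decays like a constant times $s^{-\beta\lambda^2}e^{-s}$. More generally, we prove an asymptotic formula of Fisher–Hartwig type for the joint generating function of the level numbers in finitely many long intervals. It holds for all non-negative arguments, including zero. Its exponents are explicit, and its constant factors are limits of finite-matrix averages. We also show that the Gibbs-like overshoot of the $2\times2$ surmise is exact for large matrices as $\lambda\to0$.

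## I. Introduction

The fluctuations of a quantum spectrum indicate whether the underlying dynamics is regular or chaotic. Generic integrable systems are expected to have uncorrelated levels. Chaotic systems are modeled by the Gaussian orthogonal (GOE), unitary (GUE) and symplectic (GSE) ensembles, with Dyson index $\beta=1,2,4$.

The most common diagnostic is the distribution $P(s)$ of the distance between adjacent levels, in units of its mean. It equals $e^{-s}$ for uncorrelated levels. In the Gaussian ensembles it vanishes like $s^\beta$ at the origin and has a Gaussian tail.

Between these extremes the standard model is that of Rosenzweig and Porter [1],
$$H=H_0+\alpha H_\beta ,\tag{1.1}$$
where $H_0$ has independent eigenvalues and $H_\beta$ is taken from a Gaussian ensemble. For $2\times2$ matrices, $P(s)$ was computed by Lenz and Haake [2] for $\beta=1$ and by Kota and Sumedha [3] for $\beta=2$. Schierenberg, Bruckmann and Wettig [4] added $\beta=4$ and found numerically that these surmises fit large matrices well.

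Reference [4] also contains three observations that motivate this work. The effective coupling should be $\alpha$ times the local level density. At weak coupling the surmises overshoot the Poisson curve by a finite amount, as in the Gibbs phenomenon. Finally, their tails remain exponential at every coupling, with a rate that depends on the coupling. The last two statements concern small matrices, and one would like to know what replaces them for large ones.

Several things are known about large matrices. The statistics are Poissonian if the effective coupling vanishes like a power of the dimension [5], and of Wigner–Dyson type if it grows like a power [6]. At fixed coupling, correlation functions have been computed for $\beta=2$ [7–9], and the two-point function for $\beta=1$ has been studied with supersymmetry [10]. The level motion behind Eq. (1.1) was constructed for infinitely many levels by Tsai [11]. The full counting statistics was recently calculated with replicas, to leading order, in the regime of diverging effective coupling [12].

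The spacing distribution involves correlation functions of all orders. For the GOE–GUE transition it can be evaluated as a Fredholm determinant and compared with the surmise [13]. For ensembles of the type (1.1), its analytical treatment is described as open in Ref. [14]. We know of no earlier determination of its tail at fixed coupling, even for $\beta=2$.

Here we take the limit of large dimension at fixed effective coupling $\lambda$, near a point where the density of the unperturbed levels is positive and Hölder continuous. We prove that the limiting distribution satisfies
$$P(s)\sim \text{const}\cdot s^{-\beta\lambda^2}e^{-s}\qquad(s\to\infty).\tag{1.2}$$
Thus the decay rate keeps its Poisson value at every finite coupling, and the perturbation appears through a continuously varying power. The same mechanism gives the asymptotics of the counting statistics in any finite number of long intervals.

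We state the results in Sec. II and compare them with the surmise. They are derived in Sec. III, and Sec. IV is a summary. The three estimates on which the derivation rests are proved in the appendices.

## II. Level statistics for large matrices

### A. Preliminaries

Throughout, $\beta\in\{1,2,4\}$. We normalize $H_\beta$ as in Ref. [4]. Its diagonal elements have variance $1$, and each of the $\beta$ real components of an off-diagonal element has variance $1/2$. For $\beta=4$ all matrices are quaternion matrices, so that $H_0$ is self-dual and each Kramers pair counts as one level.

Let $H_0=\operatorname{diag}(\theta_1,\dots,\theta_N)$, where the $\theta_i$ are independent of each other and of $H_\beta$, with a bounded probability density $\mathcal P$. Fix a point $\theta$ at which $\mathcal P$ is positive and Hölder continuous. The level density there is $\rho_0=N\mathcal P(\theta)$. We fix $\lambda>0$ and set
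$$\alpha=\lambda/\rho_0,\qquad \kappa=\beta\lambda^2/2 .\tag{2.1}$$
An eigenvalue $E$ of $H$ is unfolded to $\rho_0(E-\theta)$. The symbol $\sim$ means that the ratio of the two sides tends to one, and $0^0=1$.

### B. The limit of large dimension

**Theorem 1.** *As $N\to\infty$, the unfolded eigenvalues converge in distribution, in the vague topology, to a stationary point process $\Pi$ of unit density. Its law depends only on $\beta$ and $\lambda$.*

This makes exact the statement that $\alpha$ enters only through $\rho_0\alpha$, which was obtained perturbatively in Ref. [4] and agrees with the unfolded coupling of Ref. [7].

All further results concern $\Pi$. We write $n(a,b)$ for its number of levels in $[a,b)$, and $E(s)$ for the probability that $n(0,s)=0$. With the levels $x_i$ in increasing order, the spacing law $\mu$ is defined by
$$\mathbb E\sum_i f(x_i,x_{i+1}-x_i)=\iint f(a,s)\,da\,\mu(ds).\tag{2.2}$$

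### C. Counting statistics

We first define the constants. For $z,z'\ge0$, take Poisson points of density $z$ on $[-R,0)$ and of density $z'$ on $(0,R]$, together with the point $0$. Place them on the diagonal of a matrix and add $\lambda H_\beta$. Let $x^R$ be the eigenvalue whose rank equals the rank of $0$ among the diagonal entries. We will show that
$$A(z,z')=\lim_{R\to\infty}R^{\kappa(z-z')^2}\,\mathbb E\,e^{-(z-z')x^R}\tag{2.3}$$
exists and lies in $(0,\infty)$. By reflection, $A(z,z')=A(z',z)$.

**Theorem 2.** *Fix $p\ge2$ and $z_1,\dots,z_{p-1}\ge0$. Put $z_0=z_p=1$ and $q_j=z_{j-1}-z_j$. For $a_1<\dots<a_p$ define*
$$M(\mathbf a)=\prod_{j=1}^{p-1}e^{-(1-z_j)(a_{j+1}-a_j)}\prod_{j<k}(a_k-a_j)^{\beta\lambda^2q_jq_k}.\tag{2.4}$$
*Then, as $d=\min_j(a_{j+1}-a_j)\to\infty$,*
$$\mathbb E\prod_{j=1}^{p-1}z_j^{\,n(a_j,a_{j+1})}\sim M(\mathbf a)\prod_{j=1}^pA(z_{j-1},z_j).\tag{2.5}$$
*The lengths of the intervals need not be comparable.*

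For one interval and any $z\ge0$ this reads
$$\mathbb E\,z^{n(0,s)}\sim A(1,z)^2\,s^{-\beta\lambda^2(1-z)^2}e^{-(1-z)s}.\tag{2.6}$$
The corresponding Fisher–Hartwig formula for the pure GUE contains the power $s^{(\ln z)^2/2\pi^2}$ [15] and breaks down at $z=0$. In Eq. (2.6) the exponent is a polynomial in $z$, and the gap probability is included.

Now take two intervals of length $s$ separated by a distance $r$. As $r,s\to\infty$, Theorem 2 gives
$$\frac{\mathbb P(\text{both are empty})}{E(s)^2}\sim\left[\frac{(r+s)^2}{r(r+2s)}\right]^{\beta\lambda^2}.\tag{2.7}$$
The right side exceeds one, so large gaps attract each other.

### D. Large spacings

**Theorem 3.** *On $s>0$ the law $\mu$ has a continuous density $P(s)=P(s;\lambda)$. For every fixed $\lambda>0$,*
$$P(s)\sim E(s)\sim A(1,0)^2\,s^{-\beta\lambda^2}e^{-s}\qquad(s\to\infty).\tag{2.8}$$

The tail of the surmise is proportional to $e^{-\gamma s}$, where $\gamma$ is the mean spacing of the perturbed $2\times2$ matrix in units of the unperturbed one. (In App. A of Ref. [4], $\gamma=2\lambda D$.) Since $\gamma>1$ at every positive coupling, the surmise underestimates large spacings by an exponentially large factor, whichever positive coupling is fitted.

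Equation (2.8) also gives a test that needs no fit parameter. A spacing distribution whose decay rate differs from one, such as the semi-Poisson law $4se^{-2s}$, is not produced by the model at any finite $\lambda$.

The heuristic reason for the power is simple. A level at the edge of a gap of length $\ell$ lacks the repulsion of the levels that would normally fill the gap, so it moves inward by about $\kappa\ln\ell$. A final gap $s$ therefore requires an initial gap of about $s+2\kappa\ln s$.

### E. Weak coupling

**Theorem 4.** *Locally uniformly in $\sigma>0$,*
$$\lim_{\lambda\to0}P(\lambda\sigma;\lambda)=g_\beta(\sigma):=\frac{\sqrt\pi\,(\sigma/2)^\beta}{\Gamma\big(\frac{\beta+1}2\big)}\,e^{-\sigma^2/4}\,{}_1F_1\Big(\frac12;\frac{\beta+1}2;\frac{\sigma^2}4\Big).\tag{2.9}$$

These are the functions $g_{0\to\beta}$ of Ref. [4]. The overshoots of $17.5\%$, $28.5\%$ and $43.5\%$ found there therefore also occur for large matrices. A corresponding overshoot of the two-point function is known from perturbation theory [16] and, for $\beta=2$, from the exact solution [7].

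For large $\sigma$ one has $g_\beta(\sigma)=1+\beta/\sigma^2+O(\sigma^{-4})$. In terms of $s$ the overshoot thus decays as $\beta\lambda^2/s^2$, and its coefficient is the exponent in Eq. (2.8).

## III. Derivation from the level dynamics

### A. Motion of the levels

Attach an independent standard Brownian motion $B_y$ to each point $y$ of a finite configuration $\omega\subset\mathbb R$, and solve
$$dx_y=\lambda\,dB_y+\kappa\sum_{y'\ne y}\frac{d\tau}{x_y-x_{y'}},\qquad x_y(0)=y,\quad 0\le\tau\le1 .\tag{3.1}$$
This equation has a unique ordered strong solution, even when some initial points coincide, and the levels do not collide for $\tau>0$ [17, Prop. 4.3.5]. The solution has the law of the eigenvalues of $\operatorname{diag}(\omega)+\lambda W(\tau)$, where $W$ is a matrix Brownian motion with $W(1)=H_\beta$ [18]. We omit the argument $\tau$ when it equals $1$.

Fix $K\ge1$. We call a finite random configuration $\omega$, independent of the Brownian motions, *admissible with profile $\rho$* if the following holds. The function $\rho$ is integrable with $0\le\rho\le K$, and $\omega$ consists of at most $K$ deterministic points, called *tags*, and a point process $\omega'$ satisfying
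$$\mathbb E\exp\sum_{y\in\omega'}f(y)\le\exp\int(e^f-1)\rho\,dy\tag{3.2}$$
for all bounded measurable $f$. Poisson processes satisfy Eq. (3.2) with equality. So that the matrix model is covered, note that $N$ independent points with density $\rho/N$ also satisfy it, since $(1+t/N)^N\le e^t$. Restriction to an interval preserves admissibility.

Constants $c,C>0$ may change from line to line. They may depend on $\beta$, $\lambda$ and $K$, but not on the profile or the number of levels.

The mean force on a level at $a$ is
$$\Psi(a)=\kappa\int_{|a-y|>1}\frac{\rho(y)}{a-y}\,dy .\tag{3.3}$$
Integrating the absolute difference of two such kernels gives
$$|\Psi(a)-\Psi(b)|\le C\ln(2+|a-b|).\tag{3.4}$$
Let $\Delta_a$ be the smallest $r\ge0$ such that, for all $\tau\le1$,
$$\begin{aligned}x_y(\tau)&\le a+\tau\Psi(a)+r&&\text{for all }y\le a,\\ x_y(\tau)&\ge a+\tau\Psi(a)-r&&\text{for all }y\ge a.\end{aligned}\tag{3.5}$$
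For a tag $y$ this implies $|x_y-y-\Psi(y)|\le\Delta_y$. The first estimate says that the levels follow the mean force up to errors with Gaussian tails.

**Lemma 1.** *For admissible $\omega$, every $a\in\mathbb R$ and every $r\ge0$,*
$$\mathbb P(\Delta_a>r)\le Ce^{-cr^2}.$$

The second says that distant levels only cause a common shift. Put $G=(\ln R)/4K$. Let $\mathcal A_R$ be the event that each of $[R^{1/4},R^{1/2}]$ and $[-R^{1/2},-R^{1/4}]$ contains an interval of length $G$ free of points of $\omega$.

**Lemma 2.** *Let $\omega$ be admissible and $R\ge C$. Let $w$ solve Eq. (3.1) for $\omega\cap[-R,R]$, with the same Brownian motions as $x$, and put*
$$V_R=-\kappa\int_{|y|>R}\frac{\rho(y)}{y}\,dy .$$
*Outside an event of probability at most $C/R+\mathbb P(\mathcal A_R^c)$,*
$$|x_y-w_y-V_R|\le C(\ln R)^{-1/2}\quad\text{for all }y\in\omega\text{ with }|y|\le R^{1/4}.\tag{3.6}$$
*If $\omega'$ is a Poisson process, then $\mathbb P(\mathcal A_R^c)\le C/R$.*

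These lemmas are proved in Apps. A and B. Neither needs a lower bound on $\rho$, which is why empty intervals can be treated together with all other cases. By translation, Lemma 2 may be centered at any point.

### B. The infinite spectrum

Let $\omega$ be a Poisson process with tags, whose bounded profile equals a constant $\bar\rho$ outside a compact set. Write $x_y^{a,R}$ for the solution of Eq. (3.1) at $\tau=1$ that starts from $\omega\cap[a-R,a+R]$.

Apply Lemma 2 to two large concentric windows. Then $V_R=0$, so $x_y^{a,R}$ converges in probability as $R\to\infty$. By the Borel–Cantelli lemma it converges almost surely along $R_n=\exp(n^4)$, simultaneously for all $y\in\omega$.

Two fixed centers $a,a'$ give almost surely the same limit. To see this, compare both windows with $[a-2R,a+2R]$; the shifts are $O(|a-a'|/R)$. We denote the limit by $x_y$. It is non-decreasing in $y$, and the construction is covariant in law under translations.

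By Fatou's lemma, Lemmas 1 and 2 remain valid for this infinite system. Here Eq. (3.5) is imposed only at $\tau=1$, and $\Psi$ and $V_R$ are limits over symmetric windows. In Eq. (3.3) this amounts to replacing $\rho$ by $\rho-\bar\rho$. Lemma 1 at integer $a$ shows that $x_y\to\pm\infty$ as $y\to\pm\infty$.

We define $\Pi=\{x_y\}$ for $\rho\equiv1$ without tags. This process is stationary. We will use the Mecke formula [19, Thm. 4.4]: for a Poisson process of unit density and $F\ge0$,
$$\mathbb E\sum_{y_1<\dots<y_p\in\omega}F(\mathbf y,\omega)=\int_{y_1<\dots<y_p}d\mathbf y\;\mathbb E\,F(\mathbf y,\omega\cup\mathbf y),\tag{3.7}$$
where the added points carry independent Brownian motions. The displacement of a single tag has a law independent of its position, so Eq. (3.7) with $p=1$ shows that $\Pi$ has unit density.

Next consider the step profile of Eq. (2.3), with a tag at $0$, and put $q=z-z'$. For the window $[-R,R]$ we have $\Psi(0)=\kappa q\ln R$. The shift between windows of radii $R<R'$ is $\kappa q\ln(R'/R)$. By Lemma 2, the limit
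$$X(z,z')=\lim_{R\to\infty}\big(x^R-\kappa q\ln R\big)\tag{3.8}$$
exists in probability. By Lemma 1, the variables in parentheses have Gaussian tails uniformly in $R$. Hence the limit (2.3) exists, and
$$A(z,z')=\mathbb E\,e^{-qX(z,z')}\in(0,\infty).\tag{3.9}$$

*Proof of Theorem 1.* The points $\rho_0(\theta_i-\theta)$ form an admissible configuration with profile $\mathcal P(\theta+y/\rho_0)/\mathcal P(\theta)$. The unfolded eigenvalues have the law of the corresponding $x_y$.

For fixed $R$, the initial points in $[-R,R]$ converge in total variation to a Poisson process of unit density. In particular, $\limsup_N\mathbb P(\mathcal A_R^c)\le C/R$. By Hölder continuity, both $V_R$ and $\Psi(0)$ converge to the principal value
$$v=-\frac{\kappa}{\mathcal P(\theta)}\ \mathrm{p.v.}\!\int\frac{\mathcal P(\theta+u)}{u}\,du .$$

Let $f$ be continuous with compact support, and let $J$ be large. Apply Lemma 1 at $a=\pm J$ and use Eq. (3.4). Except with probability $Ce^{-cJ^2}$, uniformly in $N$, no level with $|y|>J$ reaches the support of $f$. The same holds in the infinite system.

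Apply Lemma 2 to the remaining levels in both systems. Letting $N\to\infty$, then $R\to\infty$, and then $J\to\infty$, we find that $\sum_yf(x_y)$ converges in law to $\sum_{x\in\Pi}f(x+v)$. Stationarity removes the shift $v$. $\square$

### C. Tagged levels

Fix the weights of Theorem 2. For $y_1<\dots<y_p$, let $\zeta_{\mathbf y}$ equal $z_j$ on $[y_j,y_{j+1})$ and $1$ outside $[y_1,y_p)$. Then
$$\zeta_{\mathbf y}-1=\sum_kq_k\mathbf 1_{(-\infty,y_k)},\qquad \int(\zeta_{\mathbf y}-1)=\mathbf q\cdot\mathbf y .$$
Let $\mathbb P_{\mathbf y}$ denote the infinite system with profile $\zeta_{\mathbf y}$ and tags $\mathbf y$. The mean force on the $j$th tag is
$$\Psi_j(\mathbf y)=-\kappa\sum_{k\neq j}q_k\ln_+|y_j-y_k|,\tag{3.10}$$
where $\ln_+=\max(\ln,0)$. We write $\mathbf x=(x_{y_1},\dots,x_{y_p})$.

In the system of unit density, define a measure on $\mathbb R^p$ by
$$\nu(B)=\mathbb E\sum_{y_1<\dots<y_p\in\omega}\mathbf 1_B(\mathbf x)\prod_{y\in\omega\setminus\mathbf y}\zeta_{\mathbf y}(y).\tag{3.11}$$
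Thus we choose $p$ levels and give the weight $z_j$ to each level between the $j$th and the next chosen one. Because the motion preserves order, this weight is the same before and after the perturbation.

Weighting a Poisson process of unit density by $\prod_y\zeta(y)$ produces $\exp\int(\zeta-1)$ times the Poisson law with profile $\zeta$. Together with Eq. (3.7), this gives the exact formula
$$\nu(B)=\int_{y_1<\dots<y_p}d\mathbf y\;e^{\mathbf q\cdot\mathbf y}\,\mathbb P_{\mathbf y}(\mathbf x\in B).\tag{3.12}$$

**Proposition.** *For every bounded box $Q\subset\mathbb R^p$, as $d\to\infty$,*
$$\frac{\nu(\mathbf a+Q)}{M(\mathbf a)}\to\prod_jA(z_{j-1},z_j)\int_Qe^{\mathbf q\cdot\mathbf u}\,d\mathbf u .\tag{3.13}$$

*Proof.* Under $\mathbb P_{\mathbf y}$, put $\mathbf X^{\mathbf y}=\mathbf x-\mathbf y-\boldsymbol\Psi(\mathbf y)$. By Lemma 1 this vector has Gaussian tails, uniformly in $\mathbf y$.

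Suppose that the tags are more than $2R$ apart. Lemma 2, centered at $y_j$, has the shift $\Psi_j(\mathbf y)-\kappa q_j\ln R$. Except with probability $C/R$, it gives
$$X_j^{\mathbf y}=x_{y_j}^{y_j,R}-y_j-\kappa q_j\ln R+O\big((\ln R)^{-1/2}\big).$$
The $p$ windows are disjoint and hence independent. When all separations tend to infinity, $\mathbf X^{\mathbf y}$ therefore converges in law to a vector $\mathbf X$ with independent components $X(z_{j-1},z_j)$.

Levels that end near $\mathbf a$ should start near
$$\mathbf b=\mathbf a-\boldsymbol\Psi(\mathbf a).$$
By Eq. (3.10), $e^{\mathbf q\cdot\mathbf b}=M(\mathbf a)$ for $d\ge1$. Substitute $\mathbf y=\mathbf b+\mathbf v$ in Eq. (3.12). Then
$$\mathbf x-\mathbf a=\mathbf v+\mathbf X^{\mathbf y}+\mathbf e,\qquad\mathbf e=\boldsymbol\Psi(\mathbf y)-\boldsymbol\Psi(\mathbf a).$$

To bound $\mathbf e$, put $D=a_k-a_j$ for $j<k$. By Eq. (3.4),
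$$y_k-y_j=D+O(\ln D+|\mathbf v|).$$
If $|\mathbf v|\le\sqrt D$, then $\ln_+|y_k-y_j|-\ln D=O(D^{-1/2})$. Otherwise both logarithms are $O(\ln(2+|\mathbf v|))$. Thus, for large $d$,
$$|\mathbf e|\le C\ln(2+|\mathbf v|),\tag{3.14}$$
and $\mathbf e\to0$ for fixed $\mathbf v$ as $d\to\infty$. It follows that
$$\mathbb P_{\mathbf y}(\mathbf x\in\mathbf a+Q)\le C_Q\,e^{-c|\mathbf v|^2}.\tag{3.15}$$

For fixed $\mathbf v$ the tags are eventually ordered and their separations diverge. For almost every $\mathbf v$, the vector $\mathbf v+\mathbf X$ almost surely avoids the boundary of $Q$. Dominated convergence now gives
$$\frac{\nu(\mathbf a+Q)}{M(\mathbf a)}\to\int d\mathbf v\,e^{\mathbf q\cdot\mathbf v}\,\mathbb P(\mathbf v+\mathbf X\in Q)=\mathbb E\,e^{-\mathbf q\cdot\mathbf X}\int_Qe^{\mathbf q\cdot\mathbf u}d\mathbf u .$$
Independence and Eq. (3.9) complete the proof. $\square$

### D. From tagged levels to counting statistics

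We now prove Theorem 2. A point $a_j$ with $q_j=0$ drops out of both sides, so we assume that all $q_j$ are nonzero. The left side of Eq. (2.5) is
$$\phi(\mathbf a)=\mathbb E\prod_y\zeta_{\mathbf a}(x_y).$$

*Step 1: an upper bound.* We claim that for large $d$,
$$\phi(\mathbf a)\le CM(\mathbf a).\tag{3.16}$$
Let $r$ be the smallest positive integer such that, for every $j$, all levels with $y\le b_j-r$ end to the left of $a_j$ and all levels with $y\ge b_j+r$ end to the right of $a_j$. It is almost surely finite.

Let $\zeta^{(n)}$ equal $\max_jz_j$ at distance less than $n$ from the points $b_j$, and equal $\zeta_{\mathbf b}$ elsewhere. If $r=n$, then $\zeta_{\mathbf a}(x_y)\le\zeta^{(n)}(y)$ for every level. Since $\int(\zeta^{(n)}-1)\le\mathbf q\cdot\mathbf b+Cn$, we obtain
$$\phi(\mathbf a)\le M(\mathbf a)\sum_{n\ge1}e^{Cn}\,\mathbb P^{(n)}(r=n),$$
where $\mathbb P^{(n)}$ is the system with profile $\zeta^{(n)}$.

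This profile differs from $\zeta_{\mathbf b}$ on a set of length at most $2pn$, which changes the mean force anywhere by at most $C\ln(2+n)$. By Eq. (3.4), and Eq. (3.14) at $\mathbf v=0$, its mean force at $b_j\pm(n-1)$ is
$$a_j-b_j+O(\ln(2+n)).$$
If $r=n\ge2$, the defining condition fails at $n-1$. One of the variables $\Delta_{b_j\pm(n-1)}$ is then at least $n-C\ln(2+n)$. Lemma 1 gives $\mathbb P^{(n)}(r=n)\le Ce^{-cn^2}$, which proves Eq. (3.16).

*Step 2: an exact identity.* Fix $L>0$ and let $d>2L$. Define
$$I_j=\begin{cases}[a_j-L,a_j)&\text{if }q_j>0,\\ [a_j,a_j+L)&\text{if }q_j<0.\end{cases}$$
For $S\subset\{1,\dots,p\}$, let $\mathbf a^S$ be obtained by moving $a_j$ to the other end of $I_j$ for each $j\in S$.

Suppose that $I_j$ contains $m$ levels. Their weight before this move, minus their weight after it, is
$$|z_{j-1}^m-z_j^m|=|q_j|\sum_{i=1}^mz_{j-1}^{\,i-1}z_j^{\,m-i}.$$
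The $i$th term is the weight that these levels receive in Eq. (3.11) when the $i$th of them is chosen. Multiply over $j$, include the unchanged weights of all other levels, and take expectations. This gives
$$\sum_S(-1)^{|S|}\phi(\mathbf a^S)=\nu(I_1\times\dots\times I_p)\prod_j|q_j| .\tag{3.17}$$

*Step 3: the limit.* Divide Eq. (3.17) by $M(\mathbf a)$ and let $d\to\infty$. By the Proposition, the right side tends to
$$\prod_jA(z_{j-1},z_j)\big(1-e^{-|q_j|L}\big).$$
On the left, $M(\mathbf a^S)/M(\mathbf a)\to\exp(-L\sum_{j\in S}|q_j|)$. By Eq. (3.16), the terms with $S\ne\emptyset$ contribute at most $C\exp(-L\min_j|q_j|)$ in the limit. Letting $L\to\infty$ proves Theorem 2. $\square$

### E. The spacing distribution

To treat Theorems 3 and 4 together, we allow a background density $0<\bar\rho\le1$. In this subsection and in App. C, $\mathbb P_{\mathbf y}$ has two tags $y_1<y_2$, with profile $0$ between them and $\bar\rho$ outside. Define a measure $\mu_{\bar\rho}$ by
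$$\begin{aligned}\int g\,d\mu_{\bar\rho}&=\int_0^\infty d\ell\,e^{-\bar\rho\ell}\,\mathbb E_{(0,\ell)}\,g(x_\ell-x_0)\\&=\int_{y_1<y_2}d\mathbf y\,e^{-\bar\rho(y_2-y_1)}\,\mathbb E_{\mathbf y}\big[g_0(x_{y_1})\,g(x_{y_2}-x_{y_1})\big].\end{aligned}\tag{3.18}$$
By translation covariance, the second form holds for any $g_0\ge0$ with integral one. Equations (2.2) and (3.12), with $p=2$ and $z_1=0$, show that $\mu_1=\mu$.

Pointwise statements require some smoothness. Put
$$I(s)=\int_{y_1<y_2}d\mathbf y\,e^{-\bar\rho(y_2-y_1)}\,\mathbb P_{\mathbf y}\big(|x_{y_1}|\le2,\ |x_{y_2}-s|\le2\big)^{1/2}.\tag{3.19}$$

**Lemma 3.** *Let $0<\epsilon\le1$ and $s\ge5\epsilon$. On $(s-\epsilon/2,s+\epsilon/2)$ the measure $\mu_{\bar\rho}$ has a density with Lipschitz constant at most $C_\epsilon I(s)$. The constant $C_\epsilon$ is independent of $s$ and $\bar\rho$.*

The proof is given in App. C. The mean force on either tag is $O(\ln(2+|\mathbf y|))$. For $0\le s\le s_0$, Lemma 1 therefore gives
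$$\mathbb P_{\mathbf y}\big(|x_{y_1}|\le3,\ |x_{y_2}-s|\le3\big)\le C_{s_0}e^{-c|\mathbf y|^2}.\tag{3.20}$$
This bound is uniform in $\bar\rho$. It also holds for the system restricted to any window $[-R,R]$ that contains the tags.

*Proof of Theorem 3.* By Eq. (3.20), $I(s)$ is finite, so Lemma 3 gives a continuous density on $s>0$. The assertion about $E(s)$ is Theorem 2 with $p=2$ and $z_1=0$.

For these weights $M(0,s)=s^{-\beta\lambda^2}e^{-s}$. By the Proposition and Eq. (2.2), the measures $P(s+u)\,du/M(0,s)$ converge vaguely to $A(1,0)^2e^{-u}du$ as $s\to\infty$.

The substitution $\mathbf y=\mathbf b+\mathbf v$ and Eq. (3.15) give $I(s)\le CM(0,s)$ for large $s$. By Lemma 3, the functions $P(s+u)/M(0,s)$ are thus uniformly Lipschitz on $|u|<1/2$. Their vague convergence therefore implies convergence at $u=0$. $\square$

*Proof of Theorem 4.* Dividing all positions by $\lambda$ turns Eq. (3.1) into the same equation with coupling $1$ and background density $\bar\rho=\lambda$. By Eq. (3.18), $P(\lambda\sigma;\lambda)$ is the density of $\mu_{\bar\rho}$ for this rescaled system. Our constants are now independent of $\bar\rho\le1$.

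Fix $\ell$ and a large $R$, and apply Lemma 2, for which $V_R=0$. As $\bar\rho\to0$, the window $[-R,R]$ contains only the two tags with probability tending to one. Letting $R\to\infty$ afterwards, we see that $x_\ell-x_0$ converges in law to the spacing of the $2\times2$ matrix $\operatorname{diag}(0,\ell)+H_\beta$.

This spacing is the length of a Gaussian vector in $\mathbb R^{\beta+1}$, with variance $2$ per component and a mean of length $\ell$. With $\eta=(\beta-1)/2$ and the modified Bessel function $I_\eta$, its density is
$$\frac\sigma2\Big(\frac\sigma\ell\Big)^\eta e^{-(\sigma^2+\ell^2)/4}\,I_\eta\Big(\frac{\sigma\ell}2\Big).\tag{3.21}$$
Integrate the series of $I_\eta$ term by term, using $\int_0^\infty\ell^{2k}e^{-\ell^2/4}d\ell=4^k\Gamma(k+\frac12)$. The integral of Eq. (3.21) over $\ell>0$ is then $g_\beta(\sigma)$.

By Lemma 1, $\mathbb P_{(0,\ell)}(x_\ell-x_0\le s_0)\le C_{s_0}e^{-c\ell^2}$. Dominated convergence in Eq. (3.18) gives $\mu_{\bar\rho}\to g_\beta(\sigma)\,d\sigma$ vaguely. By Lemma 3 and Eq. (3.20), the densities are uniformly Lipschitz on compact subsets of $(0,\infty)$. They therefore converge locally uniformly. $\square$

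## IV. Summary

We have determined the tail of the spacing distribution for the transitions from Poisson to the GOE, GUE and GSE, in the limit of large matrices at fixed local coupling $\lambda$. It is a constant times $s^{-\beta\lambda^2}e^{-s}$. The Wigner surmise is right in predicting an exponential tail, but its rate is not that of large matrices. Its Gibbs-like overshoot, on the other hand, is exact in the weak-coupling limit.

The tail is one instance of the general law (2.5). Each jump of the counting weight contributes a local constant, and each pair of jumps contributes a power of their distance.

We have not obtained closed forms for the constants $A(z,z')$ or rates of convergence. The limit $N\to\infty$ is always taken first, and Theorems 2 and 3 are not asserted uniformly in $\lambda$.

## Appendix A: Bound on the displacements

### 1. Comparison of two solutions

Let $x_i$ and $w_i$ be two equally ordered solutions of Eq. (3.1) with the same Brownian motions, subject to additional continuous forces $f_i(\tau)$ and $\tilde f_i(\tau)$. For $\tau>0$, their difference $u_i=x_i-w_i$ satisfies
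$$\dot u_i=\kappa\sum_{j\ne i}\frac{u_j-u_i}{(x_i-x_j)(w_i-w_j)}+f_i-\tilde f_i .$$
The denominators are positive, so the sum is non-positive at an index where $u_i$ is largest. By continuity at $\tau=0$,
$$\max_iu_i(\tau)\le\max_iu_i(0)+\int_0^\tau\max_i(f_i-\tilde f_i)\,d\tau'.\tag{A1}$$
This maximum principle is standard; see Ref. [17, Lemma 4.3.6] and the coupling method of Refs. [6, 20].

### 2. Proof of Lemma 1

We collect the levels into well-separated clusters, between which the forces are not singular. By translation and reflection, it suffices to consider $a=0$ and the first line of Eq. (3.5).

*Clusters.* Let $m$ be large. For $k\in\mathbb Z$ put $t_k=mk|k|$. The cell $(t_{k-1},t_k]$ has length $\ell_k=m|2k-1|$. For $k\ne l$,
$$|t_k-t_l|\ge\frac m2|k-l|(|k|+|l|)\ge\frac16|k-l|\,\ell_l .\tag{A2}$$
Let $n_k$ be the number of initial points in cell $k$. Equation (3.2), applied to the indicator function of the cell, gives $\mathbb P(n_k>4K\ell_k)\le e^{-\ell_k}$.

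Move all points of cell $k$ to $t_k$, keeping their order and their Brownian motions, and call them cluster $k$. Let $x^+$ be the resulting solution of Eq. (3.1). By Eq. (A1), $x_i\le x_i^+$ at all times.

Let $w^{(k)}$ be the solution for cluster $k$ alone, started at $0$. It has the law of the spectrum of $\lambda W(\tau)$ in dimension $n_k$. Lévy's inequality gives
$$\mathbb P\Big(\sup_{\tau\le1}\|W(\tau)\|>t\Big)\le2\,\mathbb P(\|H_\beta\|>t).$$
By the standard norm bound for Gaussian matrices, the right side is at most $Ce^{-ct^2}$ for $t\ge C\sqrt{n_k}$. Hence there is a constant $\Lambda$ such that, except with probability $C\sum_ke^{-\ell_k}\le Ce^{-m}$,
$$n_k\le4K\ell_k,\qquad\sup_{i,\,\tau\le1}|w_i^{(k)}(\tau)|\le\Lambda\sqrt{\ell_k}\qquad\text{for all }k.\tag{A3}$$
We take $m$ so large that $2\Lambda\sqrt{\ell_k}\le\ell_k/24$ for all $k$.

*The clusters stay apart.* Put
$$F=-\kappa\sum_{l\ne0}\frac{n_l}{t_l},\qquad\xi_i(\tau)=x_i^+(\tau)-F\tau .$$
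We claim that on the event (A3), every level $i$ of every cluster $k$ satisfies
$$|\xi_i(\tau)-t_k|<2\Lambda\sqrt{\ell_k}\qquad(0\le\tau\le1).\tag{A4}$$
Up to the first time at which this fails, Eq. (A2) gives $|\xi_i-\xi_j|\ge|t_k-t_l|/2$ for levels in different clusters $k$ and $l$. Let $f_i$ be the force on level $i$ from all other clusters. We estimate $f_i-F$ up to that time.

By Eqs. (A2) and (A3), a cluster $l\ne k$ contributes at most $C/|k-l|$ to $|f_i|$, and a cluster $l\ne0$ contributes at most $C/|l|$ to $|F|$. The clusters with $|l|\le2|k|+1$ thus contribute at most $C\ln(2+|k|)$ to $|f_i-F|$.

For a level $j$ of a cluster with $|l|>2|k|+1$,
$$\left|\frac1{\xi_i-\xi_j}+\frac1{t_l}\right|\le\frac{|\xi_i|+|\xi_j-t_l|}{|t_l|\,|\xi_i-\xi_j|}\le C\,\frac{k^2+|l|}{m\,l^4}.$$
Since $n_l\le Cm|l|$, these terms have a bounded sum. Altogether,
$$|f_i-F|\le C\ln(2+|k|),$$
which is less than $\Lambda\sqrt{\ell_k}$ for every $k$ when $m$ is large.

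Now apply Eq. (A1), in both directions, to the $\xi_i$ of cluster $k$ and to $t_k+w^{(k)}$. It shows that Eq. (A4) still holds strictly at the supposed first time of failure. This proves the claim.

Levels with $y\le0$ belong to clusters $k\le0$, and $t_k+2\Lambda\sqrt{\ell_k}<0$ for $k<0$. Hence
$$x_y(\tau)\le F\tau+2\Lambda\sqrt m\qquad(y\le0).\tag{A5}$$

*Replacing $F$ by the mean force.* For $y$ in a cell $k\ne0,1$ we have $|1/y-1/t_k|\le C/(m|k|^3)$. Cell $1$ and the tags contribute $O(1)$ to $F$. On the event (A3), therefore,
$$F=-\kappa\sum_{y\in\omega',\,|y|>m}\frac1y+O(1).$$
Use Eq. (3.2) with $f=\pm(m/y)\mathbf 1_{|y|>m}$. Here $e^f-1\le f+f^2$ and $\int f^2\rho\le2Km$. Except with probability $2e^{-m}$, the sum thus differs from $\int_{|y|>m}\rho(y)\,dy/y$ by at most $2K+1$. Consequently,
$$F=\Psi(0)+O(\ln m).$$
With Eq. (A5), this gives $\mathbb P(\Delta_0>C\sqrt m)\le Ce^{-m}$ for all large $m$, which proves Lemma 1. $\square$

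## Appendix B: Influence of distant levels

Here we prove Lemma 2. The two empty intervals in the event $\mathcal A_R$ stay open during the motion, and they shield the levels between them.

First suppose that $\omega'$ is Poisson. Each of the two regions in $\mathcal A_R$ contains at least $c\sqrt R/G$ disjoint intervals of length $G$ without tags. These are independently empty, each with probability at least $e^{-KG}=R^{-1/4}$. This gives $\mathbb P(\mathcal A_R^c)\le C/R$.

For general admissible $\omega$, the following three statements hold except with probability $C/R$.

1. For both systems $x$ and $w$, each with its own mean force, $\Delta_n\le C\sqrt{\ln(R+|n|)}$ for all $n\in\mathbb Z$. This follows from Lemma 1 and a union bound.

2. Every interval of length $G$ in $[-R,R]$ contains at most $CG$ initial points. This follows from Eq. (3.2) and a union bound over a partition into such intervals.

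3. The distant points satisfy
$$\sum_{|y'|>R}|y'|^{-3/2}\le R^{-1/4},\qquad\Big|\kappa\sum_{|y'|>R}\frac1{y'}+V_R\Big|\le R^{-1/4}.$$
Here we use Eq. (3.2) with $f=\sqrt R\,|y|^{-3/2}$ and $f=\pm\sqrt R/y$, restricted to $|y|>R$. The first has $\int f\rho\le C$, and the second has $\int f^2\rho\le C$. The failure probability is thus at most $C\exp(-cR^{1/4})$. The tags contribute only $O(1/R)$.

Assume these statements and $\mathcal A_R$. Let $\mathcal B$ be the set of initial points between the two empty intervals. It contains all points with $|y|\le R^{1/4}$ and lies in $[-\sqrt R,\sqrt R]$.

Applying statement 1 to the integers on either side of a point $y$ gives
$$|x_y(\tau)-y-\tau\Psi(y)|\le C\sqrt{\ln(R+|y|)}.$$
Let $y\in\mathcal B$ and $y'\notin\mathcal B$. Then $D=|y-y'|\ge G$, and so $\ln(R+|y'|)\le CD$. With Eq. (3.4) we obtain, for large $R$ and all $\tau\le1$,
$$|x_y(\tau)-x_{y'}(\tau)-(y-y')|\le C\sqrt D\le D/2 .\tag{B1}$$
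The same bound holds for $w$ if $|y'|\le R$.

We now compare, at any time $\tau\le1$, the forces on $y\in\mathcal B$ from outside $\mathcal B$ in the two systems. For $|y'|\le R$, Eq. (B1) gives
$$\left|\frac1{x_y-x_{y'}}-\frac1{w_y-w_{y'}}\right|\le CD^{-3/2}.$$
By statement 2, these terms sum to at most $C\sum_{k\ge1}G(kG)^{-3/2}\le CG^{-1/2}$.

Points with $|y'|>R$ occur only in the system $x$. Since $|y|\le\sqrt R$, Eq. (B1) gives
$$\left|\frac1{x_y-x_{y'}}+\frac1{y'}\right|\le C|y'|^{-3/2}.$$
By statement 3, their total force is $V_R+O(R^{-1/4})$.

The external forces on $\mathcal B$ in the two systems therefore differ by $V_R+O(G^{-1/2})$, uniformly in $y\in\mathcal B$ and $\tau\le1$. Equation (A1), applied to $\mathcal B$ in both directions, proves Eq. (3.6). $\square$

## Appendix C: Smoothness of the spacing distribution

Here we prove Lemma 3 by bounding the second derivative of $\mu_{\bar\rho}$ from below. Constants may depend on $\epsilon$.

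Start with a Poisson configuration $\omega$ of density $\bar\rho$ on $[-R,R]$. Given $\omega$, the ordered eigenvalues of $\operatorname{diag}(\omega)+\lambda H_\beta$ have a density
$$\pi(x)\propto\prod_{i<j}(x_j-x_i)^\beta\,e^{-|x|^2/2\lambda^2}\int dU\,e^{\lambda^{-2}\operatorname{Re}\operatorname{tr}[U\operatorname{diag}(x)U^\dagger\operatorname{diag}(\omega)]},$$
where $dU$ is the Haar measure of the orthogonal, unitary or symplectic group. By Hölder's inequality, the logarithm of the group integral is convex in $x$.

Let $\chi$ be a translate of a fixed smooth bump function, equal to $1$ within $3\epsilon$ of $s$ and to $0$ beyond distance $4\epsilon$. For small $|h|$, the map $T_h:x_i\mapsto x_i+h\chi(x_i)$ is an order-preserving diffeomorphism. The density of $T_h^{-1}x$ is
$$\pi_h(x)=\pi(T_hx)\prod_i\big(1+h\chi'(x_i)\big).$$
Since $T_hx$ is affine in $h$, the group integral contributes a non-negative term to $\partial_h^2\ln\pi_h$. The other factors give
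$$\partial_h^2\ln\pi_h\ge-C\sum_{i<j}\Big(\frac{\chi(x_i)-\chi(x_j)}{x_i-x_j}\Big)^2-C\sum_i\big(\chi(x_i)^2+\chi'(x_i)^2\big)\ge-CY,$$
where
$$Y=\Big(1+\sum_i\frac1{1+(x_i-s)^2}\Big)^2 .$$
Hence
$$\pi_h+\pi_{-h}\ge2\sqrt{\pi_h\pi_{-h}}\ge2\,(1-Ch^2Y)\,\pi .\tag{C1}$$

Fix a smooth $g_0\ge0$ with integral one, supported in $[-\epsilon,\epsilon]$. Let $g\ge0$ be smooth and supported in $[s-\epsilon,s+\epsilon]$, and put
$$F_g(x)=\sum_ig_0(x_i)\,g(x_{i+1}-x_i).$$
The map $T_h$ is the identity on $[-\epsilon,\epsilon]$ and a translation by $h$ within $3\epsilon$ of $s$. Therefore $F_g(T_h^{-1}x)=F_{g(\cdot-h)}(x)$. Multiplying Eq. (C1) by $F_g$, integrating, averaging over $\omega$ and letting $h\to0$, we obtain
$$\mathbb E\,F_{g''}\ge-C\,\mathbb E[F_gY].\tag{C2}$$

By the Mecke formula, both sides are $\bar\rho^2$ times integrals of the second form in Eq. (3.18), for the system restricted to $[-R,R]$. To remove the factor $Y$, put
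$$Z=\sup_{n\in\mathbb Z}\big(\Delta_{y_2+n}-|n|/4\big)\ge0 .$$
By Lemma 1, all moments of $Z$ under $\mathbb P_{\mathbf y}$ are bounded, uniformly in $\mathbf y$, $R$ and $\bar\rho$. Equations (3.4) and (3.5) give, for every level,
$$|x_y-x_{y_2}|\ge\tfrac12|y-y_2|-2Z-C .$$
On the event $|x_{y_2}-s|\le2$ we thus have
$$Y\le C(1+Z)^4\Big(\sum_{y}\frac1{1+(y-y_2)^2}\Big)^2.$$
By Eq. (3.2), the right side has a uniformly bounded second moment. The Cauchy–Schwarz inequality now gives
$$\mathbb E_{\mathbf y}[g_0\,g\,Y]\le C\big(\mathbb E_{\mathbf y}[g_0^2\,g^2]\big)^{1/2},$$
with the arguments of $g_0$ and $g$ as in Eq. (3.18).

Insert this into Eq. (C2), divide by $\bar\rho^2$, and let $R\to\infty$. The positions of the tags converge in probability, and Eq. (3.20) justifies dominated convergence in $\mathbf y$. The result is
$$\int g''\,d\mu_{\bar\rho}\ge-C\,\|g\|_\infty\,I(s).\tag{C3}$$
Directly from Eqs. (3.18) and (3.19) we also have
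$$\mu_{\bar\rho}([s-\epsilon,s+\epsilon])\le CI(s).\tag{C4}$$

Let $J=(s-\epsilon/2,s+\epsilon/2)$. Let $g_1\ge0$ be a translate of a fixed smooth cutoff, equal to $1$ on $J$ and supported in $[s-\epsilon,s+\epsilon]$. For smooth $f$ supported in $J$ with $|f|\le1$, apply Eq. (C3) to $g=g_1\pm f$. With Eq. (C4) this gives
$$\Big|\int f''\,d\mu_{\bar\rho}\Big|\le CI(s).$$
Thus the second distributional derivative of $\mu_{\bar\rho}$ on $J$ is a signed measure of total variation at most $CI(s)$.

Integrating twice, we see that $\mu_{\bar\rho}$ has a density on $J$. This density is an affine function plus a function whose supremum and Lipschitz constant are at most $CI(s)$. Equation (C4) bounds the affine part in the same way, which proves Lemma 3. $\square$
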